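# Convergence of optimal control with transformed proper orthogonal decomposition: a spectral dichotomy for unitary groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galerkin models based on transformed proper orthogonal decomposition (tPOD) move their modes along a group, and they have recently been used as surrogates in linear-quadratic optimal control. We ask whether their optimal controls converge to the true one as the modes are completed to a basis. We consider unitary groups, finitely many control shape functions, bases whose mass matrices are invertible at nonzero amplitudes, and problems whose optimal state has no zero. Convergence holds for all such bases and problems if and only if the shape functions lie in the pure point subspace. In that case it follows from an a priori bound that does not involve the mass matrix. Otherwise, for a dense set of initial values, a nonempty open set of targets and a Baire-generic basis, infinitely many reduced optimal controls perform worse than the zero control by a fixed margin. This happens for advection on the real line with suitable compactly supported data, and for a shear flow on the torus. A fixed penalty on the velocity of the transformation restores convergence for every unitary group.

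**AMS subject classifications:** 49M41, 65M12, 47D06, 35L02

## 1 Introduction

We study reduced-order models for the control system

$$\dot y=\mathcal Ay+\mathcal Bu,\qquad y(0)=y_0,\qquad \mathcal Bu=\sum_{j=1}^m b_ju_j. \tag{1}$$

Throughout, $\mathcal A$ generates a strongly continuous unitary group $\mathcal T$ on a real, separable, infinite-dimensional Hilbert space $H$, and $b_1,\dots,b_m\in\mathcal D(\mathcal A)$. Given $\mu>0$ and $y_{\rm d}\in L^2(0,T;H)$, the cost is

$$\mathcal J(y,u)=\frac12\int_0^T\|y-y_{\rm d}\|^2\,dt+\frac\mu2\int_0^T|u|^2\,dt. \tag{2}$$

We write $J(u)$ for its value along (1). The unique optimal pair $(\bar y,\bar u)$, with cost $\bar J$, is characterized by (1) and

$$-\dot\lambda=\mathcal A^*\lambda+\bar y-y_{\rm d},\qquad\lambda(T)=0,\qquad\mu\bar u+\mathcal B^*\lambda=0. \tag{3}$$

The shifted POD [11] and its extension to general transformations [1] lead to the ansatz $y(t)\approx\mathcal T(z(t))\sum_{i\le\ell}\alpha_i(t)\phi_i$. In the tPOD-Galerkin (tPOD-G) model, the Dirac–Frenkel principle determines $\alpha$ and $z$. Breiten, Burela and Schulze [2] use this model in place of (1). They prove well-posedness for small controls and existence of reduced optimal controls for large $\mu$, and they point out that their setting includes Koopman groups. In their experiments with periodic advection, see also [3], the cost approaches $\bar J$ as $\ell$ grows. We ask whether it has to.

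For linear POD models of parabolic problems, error estimates and convergence of the controls are classical [8, 13]. For transformed modes there is an a posteriori state bound [1, Theorem 5.10]. General a priori bounds for Dirac–Frenkel approximations need a curvature bound [10], or a small defect on all tangent spaces near the solution [6, Proposition 3.2]. An assumption of the second kind also underlies the gradient estimates for low-rank optimal control in [4].

On the negative side, Dirac–Frenkel dynamics can stall at a fixed rank [5], and linear Galerkin methods can fail when the basis does not span a core of the generator [7]. The bases below do span cores, and their size tends to infinity. We know of no earlier theorem on the convergence or divergence of tPOD-G optimal controls. Our results are as follows.

- Theorem 3.1 gives existence and an explicit error bound for any $\mu>0$, if the optimal state has no zero and a regular mode space resolves $y_0$ and the orbits of the $b_j$ well enough.
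- Theorem 3.7 shows divergence for a generic basis under either of two explicit conditions on $y_0$ and $\mathcal B$. It occurs within the regime in which [2] proves well-posedness.
- Theorem 3.8, the main result, states that convergence for all admissible bases and all problems with nonvanishing optimal state is equivalent to $b_1,\dots,b_m$ lying in the pure point subspace.
- Theorem 3.9 shows that penalizing $\dot z-1$ gives existence and convergence without any spectral assumption.

The divergence has the following cause. If the modes resolve a long piece of the orbit of $y_0$, then $z$ is almost redundant, and it can travel far in an arbitrarily short time. When the spectrum is continuous, this carries away the modes that resolved the actuator. The optimizer then exploits a projected actuator that the true system does not have.

Section 2 recalls the model and provides two approximation lemmas. Section 3 contains the theorems, Section 4 gives examples, and Section 5 concludes.

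### Notation

Norms of functions of time are $L^2(0,T)$ norms unless they are evaluated at a time $t$. We equip $D:=\mathcal D(\mathcal A^2)$ with its graph norm. For a closed subspace $V$, the orthogonal projection onto $V$ is $P_V$, and $Q_V=I_H-P_V$. We set $(\psi\otimes\chi)x=\langle\chi,x\rangle\psi$ and, for a bounded operator $S$,

$$S(s):=\mathcal T(s)S\mathcal T(-s).$$

The pure point subspace $H_{\rm p}$ is the closed span of all finite-dimensional $\mathcal T$-invariant subspaces. Its elements have precompact orbits. Let $H_{\rm c}=H_{\rm p}^\perp$, and let $E$ be the spectral measure of $|\mathcal A|$.

For $x\in H_{\rm c}$ the measure $\|E(\cdot)x\|^2$ has no atoms. Wiener's theorem [12, Section 5.2] gives $R^{-1}\int_0^R\langle\mathcal T(s)x,x'\rangle^2ds\to0$ as $R\to\infty$, for all $x'\in H$. By separability, there are $Z_j\to\infty$ such that $\mathcal T(Z_j)x\rightharpoonup0$ for all $x\in H_{\rm c}$.

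## 2 Model order reduction methods

### 2.1 tPOD-Galerkin method

A *mode space* is a finite-dimensional subspace $V\subset D$. For $v\in V$ let $h(v)=Q_V\mathcal Av$. After block elimination, the tPOD-G model of [2] for $Y=\mathcal T(z)v$ reads

$$\begin{aligned}\|h(v)\|^2(\dot z-1)&=\langle h(v),\mathcal T(-z)\mathcal Bu\rangle,& z(0)&=0,\\ \dot v&=(1-\dot z)P_V\mathcal Av+P_V\mathcal T(-z)\mathcal Bu,& v(0)&=P_Vy_0.\end{aligned} \tag{4}$$

A triple $(v,z,u)$ is *feasible* if $u\in L^2(0,T;\mathbb R^m)$ and $(v,z)$ is an absolutely continuous solution on $[0,T]$. The reduced problem is to minimize $\mathcal J(Y,u)$ over all feasible triples. We denote its infimum by $J_V$, and an optimal control by $u_V$.

We call $V$ *regular* if $h(v)\neq0$ for all $v\ne0$. For a basis $(\phi_i)$ of $V$, this means that the vectors $\phi_i,\mathcal A\phi_i$ are linearly independent, which is the hypothesis for unitary groups in [2, Theorem 3.1]. For regular $V$, the solution of (4) is unique and can be continued as long as $\|v\|$ stays away from zero.

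We mostly use the variables

$$s=z-t,\qquad X=\mathcal T(-t)Y=\mathcal T(s)v,\qquad g=\mathcal T(-t)\mathcal Bu.$$

With $k=\mathcal T(s)h(v)$, equation (4) becomes

$$\|k\|^2\dot s=\langle k,g\rangle,\qquad\dot X=P_V(s)g+\dot s\,k,\qquad k=P_V'(s)X. \tag{5}$$

If $\Pi$ denotes the orthogonal projection onto $\mathcal T(s)V+\mathbb Rk$, then

$$\dot X=\Pi g,\qquad\text{whereas}\qquad\tfrac{d}{dt}\,\mathcal T(-t)y=g. \tag{6}$$

Let $\Phi$ be the set of $H$-orthonormal sequences $\phi=(\phi_i)$ in $D$. It is closed in the product space $D^{\mathbb N}$, and hence completely metrizable. Put $V_\ell=\operatorname{span}\{\phi_1,\dots,\phi_\ell\}$. We call $\phi$ an *admissible basis* if every $V_\ell$ is regular and $\bigcup_\ell V_\ell$ is dense in $D$.

### 2.2 Smooth projections

Let $\mathcal S$ be the set of bounded operators $S$ for which $s\mapsto S(s)$ is $C^2$ in operator norm. With the norm $\|S\|+\|S'(0)\|+\frac12\|S''(0)\|$, it is a Banach algebra that is closed under adjoints. Each $S\in\mathcal S$ is bounded on $\mathcal D(\mathcal A)$ and on $D$, and $[\mathcal A,S]=S'(0)$.

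For $\psi,\chi\in D$ we have $\psi\otimes\chi\in\mathcal S$. In particular, the projection onto a mode space lies in $\mathcal S$ and depends continuously on a basis in $D$. Orthogonal projections in $\mathcal S$ are called *smooth*.

The first lemma combines Kato's commutator $[P',P]$ with the Weyl–von Neumann construction [9, Sections II.4 and X.2].

**Lemma 2.1.** *Let the spectrum of $\mathcal A$ be an infinite set.*

*(a) The bases of regular $\ell$-dimensional mode spaces form an open dense subset of $D^\ell$.*

*(b) Let $P\ne0$ be a smooth projection. There are regular mode spaces $V^n$ with $\operatorname{dist}_D(x,V^n)\to0$ for all $x\in PD$, with $\|P_{V^n}'(0)\|\le4\|P'(0)\|+1$, and with*

$$P_{V^n}(s)x\to P(s)x,\qquad P'_{V^n}(s)x\to P'(s)x$$

*uniformly for $(s,x)$ in compact subsets of $\mathbb R\times H$.*

*Proof.* (a) Openness is clear. Choose nonzero $\psi_i\in\operatorname{ran}E(\Sigma_i)$ for disjoint bounded sets $\Sigma_i\subset(0,\infty)$. The vectors $\psi_i,\mathcal A\psi_i$ are nonzero and pairwise orthogonal. Hence the Gram determinant of the vectors $\phi_i+\rho\psi_i$, $\mathcal A(\phi_i+\rho\psi_i)$ is a nonzero polynomial in $\rho$. This gives density.

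(b) The operator $G=[P'(0),P]$ is bounded and skew-adjoint. It is bounded on $\mathcal D(\mathcal A)$ as well, because $G(\cdot)$ is $C^1$. Differentiating $P(s)^2=P(s)$ gives $[G,P]=P'(0)$. Thus $\mathcal A_0=\mathcal A-G$ is skew-adjoint and commutes with $P$, and $\mathcal D(\mathcal A_0^2)=D$ with equivalent norms.

Let $\mathcal A_0=\Theta|\mathcal A_0|$ be the polar decomposition, so that $\Theta^2=-I_H$ on $(\ker\mathcal A_0)^\perp$. Let $E_j$ be the spectral projection of $|\mathcal A_0|$ for $[j/n,(j+1)/n)$. For a dense sequence $(x_i)$ in $PD$, set

$$V^n=\operatorname{span}\{E_jx_i,\ \Theta E_jx_i:\ i\le n,\ 0\le j<n^2\}\subset PD.$$

Since $\sum_{j<n^2}E_jx_i\to x_i$ in $D$, the distance statement holds, and $P_{V^n}\to P$ strongly.

The space $V^n$ is invariant under $\sum_{j<n^2}(j/n)\Theta E_j$, which differs from $\mathcal A_0$ on $V^n$ by at most $1/n$. Therefore $\|[\mathcal A_0,P_{V^n}]\|\le2/n$. It follows that

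$$P'_{V^n}(0)=[\mathcal A_0,P_{V^n}]+[G,P_{V^n}]\to P'(0)$$

strongly, with norms at most $4\|P'(0)\|+2/n$. Bounded strong convergence is uniform on compact sets. Finally, take $n\geq3$ and use (a) to make $V^n$ regular by a sufficiently small perturbation. ∎

**Lemma 2.2.** *Let $y_0\notin H_{\rm p}$ and let $I$ be a compact interval. Then the curves $s\mapsto L(s)y_0$ with $L\in\mathcal S$ are dense in $C^1(I;H)$.*

*Proof.* We first show that the functions $s\mapsto\langle\mathcal T(s)\chi,y_0\rangle$ with $\chi\in D$ are dense in $C^1(I)$. Let $\Lambda\in C^1(I)^*$ annihilate them. Write $\langle\mathcal T(s)y_0,y_0\rangle=\int e^{is\xi}d\varrho(\xi)$. The choice $\chi=E([0,R])\mathcal T(t)y_0$ gives

$$\int_{|\xi|\le R}e^{it\xi}\,\Lambda(e^{i\xi\cdot})\,d\varrho(\xi)=0\qquad\text{for all }t\in\mathbb R,\ R>0.$$

So the entire function $\xi\mapsto\Lambda(e^{i\xi\cdot})$ vanishes $\varrho$-almost everywhere. Since $\varrho$ is not concentrated on a countable set, this function vanishes identically. Hence $\Lambda$ annihilates all polynomials, and $\Lambda=0$.

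For $L=\psi\otimes\chi$ we have $L(s)y_0=\langle\mathcal T(s)\chi,y_0\rangle\mathcal T(s)\psi$. The closure in question therefore contains all finite sums $\sum_ia_i(s)\mathcal T(s)\psi_i$ with $a_i\in C^1(I)$ and $\psi_i\in H_R:=\operatorname{ran}E([0,R])$. These sums are dense in $C^1(I;H_R)$, because $\mathcal A$ is bounded on $H_R$. Finally, $E([0,R])\gamma\to\gamma$ in $C^1(I;H)$ for every $\gamma$ in that space. ∎

## 3 Optimal control with reduced-order models

### 3.1 Convergence for pure point shape functions

For a mode space $V$, define

$$\delta_0=\|Q_Vy_0\|,\qquad\delta_{\mathcal B}=\sup_{z\in\mathbb R}\|Q_V\mathcal T(z)\mathcal B\|,\qquad\delta_\lambda^2=\int_0^T\sup_{z\in\mathbb R}\|Q_V\mathcal T(z)\lambda(t)\|^2dt.$$

The quantity $\delta_{\mathcal B}$ plays the role of the uniform defect in [6]. Set

$$e=\delta_0+\sqrt T\,\delta_{\mathcal B}\|\bar u\|,\qquad\Delta^2=\frac{2T}{\mu}e^2+\frac8\mu\,\delta_{\mathcal B}\delta_\lambda\|\bar u\|+\frac4{\mu^2}\,\delta_{\mathcal B}^2\delta_\lambda^2.$$

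**Theorem 3.1.** *Let $V$ be regular, and suppose that $e+\sqrt T\|\mathcal B\|\Delta<\min_t\|\bar y(t)\|$. Then the reduced problem has a minimizer, and every minimizer satisfies*

$$\|u_V-\bar u\|\le\Delta,\qquad\max_t\|Y(t)-\bar y(t)\|\le e+\sqrt T\|\mathcal B\|\Delta.$$

*Proof.* Let $\bar g=\mathcal T(-t)\mathcal B\bar u$. By (6), the derivative of $X-\mathcal T(-t)\bar y$ is $\Pi(g-\bar g)-(I_H-\Pi)\bar g$. Hence every solution of (4) satisfies

$$\|Y(t)-\bar y(t)\|\le e+\sqrt T\|\mathcal B\|\,\|u-\bar u\|. \tag{7}$$

In particular, the solution for $u=\bar u$ stays away from zero and exists on $[0,T]$.

Let $d=(I_H-\Pi)g$. By (3), we have $\mathcal T(-t)\lambda(t)=\int_t^T\mathcal T(-t')(\bar y-y_{\rm d})\,dt'$. We expand the squares in (2), integrate by parts, and use $\mu\bar u=-\mathcal B^*\lambda$. For every feasible triple this gives

$$\mathcal J(Y,u)-\bar J=\frac12\|Y-\bar y\|^2+\frac\mu2\|u-\bar u\|^2-\langle\lambda(0),Q_Vy_0\rangle-\int_0^T\langle\mathcal T(-t)\lambda,d\rangle\,dt. \tag{8}$$

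Since $d\perp\mathcal T(s)V$ and $\|d(t)\|\le\delta_{\mathcal B}|u(t)|$, the integral has modulus at most $\delta_{\mathcal B}\delta_\lambda\|u\|$.

Consider a feasible triple whose cost is at most that of the triple belonging to $\bar u$. Subtracting the two identities (8) and using (7) for $\bar u$ yields

$$\frac\mu2\|u-\bar u\|^2\le\frac T2e^2+\delta_{\mathcal B}\delta_\lambda\big(2\|\bar u\|+\|u-\bar u\|\big).$$

Young's inequality gives $\|u-\bar u\|\le\Delta$, and (7) gives the state bound.

On these triples $\|v(t)\|$ is uniformly bounded above and away from zero, so $(v,z)$ is bounded in $H^1$ by (4). A minimizing sequence therefore has a subsequence along which $(v,z)$ converges uniformly and $(\dot v,\dot z,u)$ converges weakly. The limit is feasible, because (4) is affine in $(\dot v,\dot z,u)$. It is optimal by weak lower semicontinuity. ∎

**Corollary 3.2.** *Let $b_1,\dots,b_m\in H_{\rm p}$, and suppose that $\bar y$ has no zero. Let $V_\ell$ be regular mode spaces with $P_{V_\ell}\to I_H$ strongly. Then reduced optimal controls exist for all large $\ell$, and $u_{V_\ell}\to\bar u$ and $J_{V_\ell}\to\bar J$.*

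*Proof.* The orbits of the $b_j$ are precompact, so $\delta_0,\delta_{\mathcal B}\to0$. Moreover, $\delta_\lambda\le\|\lambda\|$. Now apply Theorem 3.1. ∎

**Remark 3.3.** The state $\bar y$ has no zero, for any $\mu>0$, if $y_0$ lies outside the closed invariant subspace generated by the $b_j$. It also has none if

$$\mu\|y_0\|^2>2T\|\mathcal B\|^2J(0), \tag{9}$$

because $\|\bar u\|^2\le2J(0)/\mu$. Condition (9) is the limit, as $\delta_0\to0$, of the condition on $\mu$ in [2, Theorem 3.3] for unitary groups.

### 3.2 Divergence for continuous spectrum

**Assumption 1.** There is $b\in\{b_1,\dots,b_m\}$ for which one of the following holds.

- **(I)** We have $y_0\notin H_{\rm p}$ and $b\notin H_1$, where $H_1$ is the smallest closed $\mathcal T$-invariant subspace containing $H_{\rm p}$ and $y_0$.
- **(II)** We have $H=L^2(\mathbb R)$ and $\mathcal A=-\partial_x$. The functions $y_0\ne0$ and $b$ have compact supports, with $\max\operatorname{supp}b<\min\operatorname{supp}y_0$. For some $\zeta\in\mathbb C$, we have $\hat y_0(\zeta)=0\neq\hat b(\zeta)$, where $\hat w(\zeta)=\int w(x)e^{\zeta x}dx$.

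Write $f=b/\|b\|=\mathcal Bu^\circ$. We first construct projections that keep $y_0$ fixed along a long path in $s$, but distort $f$ at the end of the path.

**Lemma 3.4.** *Let Assumption 1 hold. There are $r>0$ and a continuous curve $p\colon[-r,r]\to H$ such that $p_0=p(0)$ satisfies*

$$p_0\in\mathcal D(\mathcal A)\setminus(\operatorname{ran}\mathcal B+\mathbb Ry_0),\qquad\|p_0\|^2=\langle p_0,f\rangle,\qquad\|p(\sigma)\|<\|p_0\|\ \text{ for }\sigma\neq0,$$

*and the following holds. For every finite set $F\subset D$ and every $\eta>0$, there are $Z>0$ and a smooth projection $P$ with infinite-dimensional kernel such that*

1. *$\operatorname{dist}_D(x,PD)<\eta$ for $x\in F$;*
2. *$P(s)y_0=y_0$ for $s\in[-r,Z+r]$, and $P(s)f\ne f$ for $s\in[0,Z]$;*
3. *$\|P(Z+\sigma)f-p(\sigma)\|<\eta$ for $|\sigma|\le r$.*

*Proof.* **The curve.** In case (I), write $f=f_1+f_2$ with $f_1\in H_1$ and $f_2\perp H_1$, and let $D_2=D\cap H_1^\perp$. In case (II), place the origin strictly between the two supports, and let $f_1=0$, $f_2=f$ and $D_2=C_c^\infty(-\infty,0)$.

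In both cases $0\ne f_2\in H_{\rm c}$, so $\mathcal Af_2\neq0$. The vector $f_2$ lies in the $\mathcal D(\mathcal A)$-closure of $D_2$. Since $\langle f_2,\mathcal Af_2\rangle=0$, it also lies in the closure of the infinite-dimensional space $N=\{\chi\in D_2:\langle\chi,\mathcal Af_2\rangle=0\}$. Hence the conditions

$$\chi\in N,\qquad\langle\chi,f_2\rangle>0,\qquad\langle\mathcal A\chi,\mathcal Af_2\rangle>0 \tag{10}$$

define a nonempty open cone in $N$. Two proper subspaces of $N$ cannot cover it. So we can pick a unit vector $\chi$ in this cone that lies outside $\operatorname{ran}\mathcal B+\operatorname{span}\{y_0,f_1\}$ and, in case (II), satisfies $\min\operatorname{supp}\chi<\min\operatorname{supp}f$.

By (10), the function $c(\sigma)=\langle\mathcal T(\sigma)\chi,f\rangle$ satisfies $c(0)>0$, $c'(0)=0$ and $c''(0)<0$. Set

$$p(\sigma)=f_1+c(\sigma)\mathcal T(\sigma)\chi.$$

Then $\|p(\sigma)\|^2=\|f_1\|^2+c(\sigma)^2$, and $p$ has the stated properties for small $r$.

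**The projection in case (I).** Let $F_2$ be the span of the components of $F$ in $H_1^\perp\subset H_{\rm c}$. Let $P$ project onto

$$H_1\oplus\big(F_2+\mathbb R\,\mathcal T(-Z)\chi\big).$$

Then item 1 holds, and $P(s)y_0=y_0$ for all $s$. Along $Z=Z_j$, the operators $\mathcal T(Z_j)$ tend weakly to zero on $F_2$. Consequently $P(Z_j)\to P_{H_1}+\chi\otimes\chi$ strongly, and item 3 holds for some $Z=Z_j$, which we fix.

Now apply $I_H-E(\Sigma)$ to the finite-dimensional summand, where $\Sigma$ is a short interval with $E(\Sigma)f_2\ne0$. Spectral measures on $H_{\rm c}$ have no atoms, so this perturbation can be made arbitrarily small in $D$. It therefore preserves the properties already obtained.

After the perturbation, $E(\Sigma)H_1^\perp$ lies in the kernel of every $P(s)$. This space is not orthogonal to $f$, so $P(s)f\neq f$. It is a nonzero invariant subspace of $H_{\rm c}$, so it is infinite-dimensional.

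**The projection in case (II).** Decrease $r$ so that $\operatorname{supp}f\subset(-\infty,-r)$ and $\operatorname{supp}y_0\subset(2r,\infty)$. We use a window of the kind familiar from Meyer wavelets. For large $Z$, choose a smooth function $\varphi$ supported in $[-Z,Z+r]$, equal to $1$ on $[-Z+r,Z]$, and satisfying $\sum_j\varphi(\cdot+2jZ)^2=1$.

Let $W_0$ consist of the products of $\varphi$ with $2Z$-periodic, locally square-integrable functions. Its orthogonal projection is

$$w\mapsto\varphi\sum_{|j|\le1}(\varphi w)(\cdot+2jZ).$$

This projection is smooth, because conjugation by $\mathcal T(s)$ only translates $\varphi$. It fixes every function supported in $[-Z+r,Z]$.

Let $W_1=\{w\in W_0:\hat w(\zeta)=0\}$. Its orthogonal complement in $W_0$ is spanned by at most two test functions. Hence the projection $P$ onto the orthogonal sum $W_1\oplus\mathbb R\,\mathcal T(-Z)\chi$ is smooth, and its kernel is infinite-dimensional.

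The test functions with $\hat w(\zeta)=0$ are dense in $D=H^2(\mathbb R)$. Otherwise, some nonzero functional $w\mapsto\operatorname{Re}(\beta\hat w(\zeta))$ would be continuous on $H^2$. Applying it to translates of $w$ would give $\operatorname{Re}(\beta e^{\zeta s}\hat w(\zeta))\to0$ for both $s\to\infty$ and $s\to-\infty$, which is impossible. This proves item 1 for large $Z$.

Inspection of the supports gives $P(Z+\sigma)f=p(\sigma)$, which is item 3. For large $Z$ it also gives $\mathcal T(-s)y_0\in W_1$ for $s\in[-r,Z+r]$.

Finally, suppose that $\mathcal T(-s)f=w+\beta\mathcal T(-Z)\chi$ with $w\in W_1$ and $s\in[0,Z]$. The support of $\mathcal T(-Z)\chi$ extends further to the left than the other two supports, so $\beta=0$. Then $\hat f(\zeta)=0$, a contradiction. ∎

Next we tilt $P$ slightly, so that the reduced dynamics runs from $s=0$ to $s\approx Z$ in a short time $\varepsilon$.

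**Proposition 3.5.** *Let Assumption 1 hold, let $F\subset D$ be finite, and let $\eta>0$. There are a regular mode space $V$, a number $Z>0$ and $\varepsilon\in(0,\eta)$ such that*

1. *$\operatorname{dist}_D(x,V)<\eta$ for $x\in F$;*
2. *$\|P_V(Z+\sigma)f-p(\sigma)\|\le\eta$ and $\|Q_V(Z+\sigma)y_0\|\le\eta\varepsilon$ for $|\sigma|\le r$;*
3. *for $u\equiv u^\circ$, the solution of (5) exists on $[0,\varepsilon]$, $X$ has no zero there, and*
$$|s(\varepsilon)-Z|<r,\qquad\|X(\varepsilon)-y_0-\varepsilon p_0\|\le\eta\varepsilon.$$

*Proof.* Take $P$ and $Z$ from Lemma 3.4 with tolerance $\eta/4$. Put $Q=I_H-P$ and $I=[-r,Z+r]$.

**Step 1: a prescribed trajectory.** The space $QD$ contains an infinite orthonormal sequence, which tends weakly to zero. So for any $\rho>0$ there is a unit vector $\psi\in QD$ with

$$|\langle\mathcal T(s)\psi,f\rangle|<\rho\min_{s'\in[0,Z]}\|Q(s')f\|^2\qquad\text{for }s\in[0,Z].$$

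For small $\rho$, normalizing $\mathcal T(s)\psi+\rho Q(s)f$ gives a $C^2$ unit vector field $n(s)\in\operatorname{ran}Q(s)$ with $0<\langle n(s),f\rangle<\eta/8$.

Let $s_0\colon[0,1]\to[0,Z]$ be a smooth bijection with $s_0'>0$, and define

$$\Gamma_0(\theta)=\int_0^\theta\Big(P(s_0)f+\langle n(s_0),f\rangle\,n(s_0)\Big)\,d\theta'.$$

Choose $s_0$ so that it enters a small neighborhood of $Z$ after a short time. Then $\|\Gamma_0(\theta)-\theta P(s_0(\theta))f\|<\eta/4$ on $[0,1]$. In particular, $\|\Gamma_0(1)-p_0\|<\eta/2$.

Define $\gamma$ on $[0,Z]$ by $\gamma(s_0(\theta))=Q(s_0(\theta))\Gamma_0(\theta)$. Then $\gamma(0)=0$ and $\|\gamma(s)\|<\eta/4$. Extend it to a $C^2$ curve on $I$ with $\gamma(s)=Q(s)\gamma(s)$ and $\|\gamma(s)\|<\eta/2$.

Set $k_0=\gamma'(s_0)+P'(s_0)\Gamma_0$. Differentiating the definition of $\gamma$ gives $s_0'k_0=\langle n,f\rangle n$. Thus $k_0$ has no zero on $[0,1]$, and

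$$s_0'=\frac{\langle k_0,f\rangle}{\|k_0\|^2},\qquad\Gamma_0'=P(s_0)f+s_0'k_0. \tag{11}$$

**Step 2: the mode space.** Let $\delta>0$. By Lemma 2.2 there is $L\in\mathcal S$ with $\|Q(\cdot)L(\cdot)y_0-\gamma\|_{C^1(I)}<\delta$. With the skew-adjoint operator $K=QLP-PL^*Q$, define the smooth projection

$$P_\varepsilon=e^{\varepsilon K}Pe^{-\varepsilon K}=P+\varepsilon(QLP+PL^*Q)+O(\varepsilon^2).$$

The expansion holds in $\mathcal S$. Since $P(s)y_0=y_0$ on $I$, we obtain

$$\varepsilon^{-1}\big(P_\varepsilon(\cdot)y_0-y_0\big)\to Q(\cdot)L(\cdot)y_0\quad\text{in }C^1(I;H)\quad\text{as }\varepsilon\to0.$$

Fix a sufficiently small $\varepsilon<\min(\delta,\eta)$, and then apply Lemma 2.1(b) to $P_\varepsilon$. This gives a regular $V$ that satisfies item 1 and $\|P_V'(0)\|\le4\|P'(0)\|+2$. Writing $\gamma_V=\varepsilon^{-1}(P_V(\cdot)y_0-y_0)$, we can also arrange that

$$\|\gamma_V-\gamma\|_{C^1(I)}\le2\delta,\qquad\|P_V(\cdot)x-P(\cdot)x\|_{C^1(I)}\le\delta\quad\text{for }x\in\{f\}\cup\Gamma_0([0,1]). \tag{12}$$

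For small $\delta$, this implies item 2.

**Step 3: comparison.** Put $t=\varepsilon\theta$ and $X=y_0+\varepsilon\Gamma$. In the time $\theta$, equation (5) reads

$$s'=\frac{\langle k_V,g\rangle}{\|k_V\|^2},\qquad\Gamma'=P_V(s)g+s'k_V,\qquad k_V=\gamma_V'(s)+P_V'(s)\Gamma.$$

Here $s(0)=0$, $\|\Gamma(0)\|=\|\gamma_V(0)\|\le2\delta$, and $\|g-f\|\le\delta\|\mathcal Af\|$ for $\theta\le1$.

Let $\mathsf e=|s-s_0|+\|\Gamma-\Gamma_0\|$. As long as $\mathsf e\le r$, we have $s\in I$, and (12) gives

$$\|k_V-k_0\|+\|P_V(s)g-P(s_0)f\|\le C(\delta+\mathsf e).$$

The constant depends only on $f$, $P$, $\gamma$ and $\Gamma_0$. It does not depend on $\delta$, $L$, $\varepsilon$ or $V$.

Since $\|k_0\|$ is bounded below, comparison with (11) gives $\mathsf e'\le C'(\delta+\mathsf e)$ while $\delta+\mathsf e$ is below a fixed threshold. For small $\delta$, Grönwall's inequality shows that the solution exists up to $\theta=1$, with $k_V\ne0$ and $\mathsf e\le C''\delta$. In particular, $X\neq0$. Item 3 follows. ∎

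A monotonicity estimate now shows that $s$ remains trapped near $Z$ for a time that does not depend on the mode space. During that time, the model responds with $p_0$ instead of $f$.

**Proposition 3.6.** *Let Assumption 1 hold. For every $\kappa>0$ there is $\tau_0(\kappa)\in(0,T]$ with the following property. Let $0<\tau\le\tau_0(\kappa)$, $a>0$ and $\eta>0$, and let $F\subset D$ be finite. Then there is a regular $V$ with $\operatorname{dist}_D(x,V)<\eta$ for $x\in F$, such that the solution for $u\equiv au^\circ$ exists on $[0,\tau]$ and*

$$X\ne0\ \text{ on }[0,\tau],\qquad\|X(\tau)-y_0-a\tau p_0\|<\kappa a\tau. \tag{13}$$

*Proof.* Equation (5) is invariant under a common scaling of $X$, $y_0$ and $u$. Lemma 3.4 holds for $y_0/a$ with the same $r$ and $p$. We may therefore take $a=1$, provided that $\tau_0$ does not depend on $\|y_0\|$. We may also assume that $\kappa<\operatorname{dist}(p_0,\mathbb Ry_0)$, that $\eta<\tau$, and that $\eta+M\tau_0\le1$, where $M=\|\mathcal Af\|$.

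Take $V$ from Proposition 3.5. Consider times $t\in[\varepsilon,\tau]$ up to which $X\ne0$ and $\sigma:=s-Z$ stays in $[-r,r]$. Set

$$\Xi=X-y_0,\qquad\pi=P_V(s)f,\qquad q=\|\Pi f\|,\qquad\omega=\frac{\eta\varepsilon}t+Mt,$$

$$\bar q(t)^2=\frac1t\Big(\varepsilon\|p_0\|^2+\int_\varepsilon^tq^2\,dt'\Big).$$

Then $\|\pi\|\le q\le1$ and $\bar q,\omega\le1$.

Since $\|g(t)-f\|\le Mt$, equation (6) gives $\|\dot\Xi\|\le q+Mt$ and $\langle\dot\Xi,f\rangle\ge q^2-Mt$. We integrate from $\varepsilon$, and use item 3 of Proposition 3.5 and the Cauchy–Schwarz inequality. This yields

$$\|\Xi(t)\|\le t(\bar q+\omega),\qquad\langle\Xi(t),f\rangle\ge t(\bar q^2-\omega).$$

Because $X\in\mathcal T(s)V$, we have $\|Q_V(s)\Xi\|=\|Q_V(s)y_0\|\le\eta\varepsilon$. Hence $\langle\Xi,\pi\rangle\ge t(\bar q^2-2\omega)$. Expanding the square gives

$$\|\Xi/t-\pi\|^2\le\|\pi\|^2-\bar q^2+7\omega. \tag{14}$$

In particular, $q^2\ge\bar q^2-7\omega$, and so

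$$\frac{d}{dt}\,\bar q^2=\frac{q^2-\bar q^2}{t}\ge-\frac{7\omega}{t}.$$

The integral of $\omega/t$ over $[\varepsilon,t]$ is at most $\eta+Mt$, however small $\varepsilon$ is. Therefore $\bar q^2\ge\|p_0\|^2-7(\eta+Mt)$. We insert this bound and $\|\pi\|^2\le\|p(\sigma)\|^2+2\eta$ into (14), and obtain

$$\|\Xi/t-\pi\|^2+\big(\|p_0\|^2-\|p(\sigma)\|^2\big)\le16\eta+14M\tau_0.$$

Both terms on the left are nonnegative, and the second vanishes only at $\sigma=0$. If $\eta$ and $\tau_0$ are small in terms of $\kappa$, $p$ and $M$, it follows that

$$|\sigma(t)|\le r/2,\qquad\|\Xi(t)/t-p_0\|<\kappa.$$

Consequently $\|X(t)\|\ge\varepsilon(\operatorname{dist}(p_0,\mathbb Ry_0)-\kappa)>0$. So the solution can neither vanish nor reach $|\sigma|=r$. It exists up to time $\tau$ and satisfies (13). ∎

The classical principle of condensation of singularities combines these mode spaces into a single basis.

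**Theorem 3.7.** *Let Assumption 1 hold. There is a dense $G_\delta$ set $\mathcal G\subset\Phi$ of admissible bases with the following properties.*

*(a) For some constant control and every $\phi\in\mathcal G$, the reduced states exist on $[0,T]$ for all large $\ell$, but they do not converge to $y$ in $C([0,T];H)$.*

*(b) For every $\mu>0$ there are $c>0$ and a nonempty open set $\mathcal O\subset L^2(0,T;H)$ of targets, all satisfying (9), such that the following holds for $y_{\rm d}\in\mathcal O$ and $\phi\in\mathcal G$. Reduced optimal controls exist for all large $\ell$. For infinitely many $\ell$, each of them satisfies*

$$J_{V_\ell}\le\bar J-c,\qquad\|u_{V_\ell}-\bar u\|\ge c,\qquad J(u_{V_\ell})\ge J(0)+c. \tag{15}$$

*Proof.* **The set $\mathcal G$.** Suppose that $\phi_1,\dots,\phi_n$ are close to a mode space $V$ in the norm of $D$. Orthonormalize nearby vectors of $V$, complete them to an orthonormal basis of $V$, and continue to an element $\tilde\phi\in\Phi$. The first $n$ members of $\tilde\phi$ are close to those of $\phi$, and $V=V_\ell(\tilde\phi)$ for some $\ell\ge n$.

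Let $(x_i)$ be dense in $D$. By this observation, Lemma 2.1(a) and Proposition 3.6, each of the following conditions defines a dense subset of $\Phi$:

- $V_n$ is regular;
- $\operatorname{dist}_D(x_i,V_\ell)<1/n$ for some $\ell$;
- for some $\ell\ge n$, the space $V_\ell$ is regular and (13) holds for given $\kappa$, $a$ and $\tau\le\tau_0(\kappa)$.

These sets are open. For the third, this follows from continuous dependence in (4) along a solution with $v\ne0$. Let $\mathcal G$ be their intersection over all $i,n$ and all rational $\kappa,a,\tau$. By Baire's theorem, it is a dense $G_\delta$ set.

**Part (a).** Take a rational $a<\|y_0\|/T$. By (6), the reduced solutions exist on $[0,T]$ for large $\ell$. The true state satisfies $\|\mathcal T(-\tau)y(\tau)-y_0-a\tau f\|\le a\tau^2\|\mathcal Af\|/2$. Since $p_0\ne f$, estimate (13) excludes convergence at time $\tau$ when $\kappa$ and $\tau$ are small.

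**Part (b).** Let $w\in\mathcal D(\mathcal A)$ be the normalized component of $p_0$ orthogonal to $\operatorname{ran}\mathcal B$, and let $\beta=\langle w,p_0\rangle>0$. For $\rho>0$ set

$$y^0(t)=\mathcal T(t)y_0,\qquad\lambda(t)=-\rho(1-t/T)w,\qquad y_{\rm d}^0=y^0+\dot\lambda+\mathcal A^*\lambda.$$

Since $\mathcal B^*w=0$, system (3) shows that $\bar u=0$ for the target $y^0_{\rm d}$. Fix $\rho$ so small that (9) holds.

For any target satisfying (9) and for small $\delta_0$, all feasible triples that are at least as good as $u=0$ have $\|v(t)\|$ uniformly bounded away from zero. Reduced optimal controls then exist as in the proof of Theorem 3.1, or by [2, Theorem 3.3].

Fix a rational $\kappa\le\beta/2$, and consider the control $u=au^\circ\mathbf 1_{[0,\tau]}$. Then $X$ is constant after time $\tau$, and $\|X(t)-y_0\|\le\delta_0+a\tau$ for all $t$. Recall that $\lambda(0)=\int_0^T\mathcal T(-t)(y^0-y^0_{\rm d})\,dt$. Whenever (13) holds, the cost for the target $y^0_{\rm d}$ therefore satisfies

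$$\mathcal J(Y,u)-J(0)\le-\frac{\rho\beta}2a\tau+\frac\mu2|u^\circ|^2a^2\tau+Ca\tau^2+\frac T2(\delta_0+a\tau)^2,$$

where $C=\max_t\|y^0(t)-y^0_{\rm d}(t)\|$. Choose first $a$ and then $\tau$ small and rational. For small $\delta_0$, the right-hand side is then at most $-3c_1$ with some $c_1>0$.

Changing the target changes the left-hand side by at most $\|y_{\rm d}-y_{\rm d}^0\|\,\|Y-y^0\|$. Hence there is a ball $\mathcal O$ around $y^0_{\rm d}$ on which $J_{V_\ell}\le J(0)-2c_1$ for infinitely many $\ell$.

On the other hand, (6) shows that every feasible triple satisfies

$$\mathcal J(Y,u)-J(0)\ge-\sqrt{2TJ(0)}\,\big(\delta_0+\sqrt T\|\mathcal B\|\|u\|\big).$$

For large $\ell$ in our subsequence, it follows that $\|u_{V_\ell}\|\ge2c_2$, with $c_2>0$ uniform on $\mathcal O$.

The optimal pair depends continuously on the target. So we can shrink $\mathcal O$ until (9) holds on it, together with $\|\bar u\|\le c_2$ and $J(0)-\bar J\le\min(c_1,\mu c_2^2/4)$. Since $J(u)\ge\bar J+\frac\mu2\|u-\bar u\|^2$, we obtain (15) with $c=\min(c_1,c_2,\mu c_2^2/4)$. ∎

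**Theorem 3.8.** *The following statements are equivalent.*

1. *All shape functions $b_1,\dots,b_m$ lie in $H_{\rm p}$.*
2. *For all $y_0$, $y_{\rm d}$ and $\mu>0$ for which $\bar y$ has no zero, and for every admissible basis, reduced optimal controls exist for large $\ell$ and converge to $\bar u$ in $L^2$.*

*If statement 1 fails, then the conclusions of Theorem 3.7 hold for a dense set of initial values $y_0\in H$.*

*Proof.* Corollary 3.2 shows that statement 1 implies statement 2.

Conversely, suppose that some shape function $b$ has a nonzero component $b^{\rm c}\in H_{\rm c}$. Let $x\in H\setminus H_{\rm p}$; such vectors are dense. The support of the measure $\|E(\cdot)b^{\rm c}\|^2$ is uncountable, so it contains a point that is not an atom of $\|E(\cdot)x\|^2$. Let $\Sigma$ be a short open interval around this point.

Then $y_0=x-E(\Sigma)x$ is arbitrarily close to $x$ and lies outside $H_{\rm p}$. The vector $E(\Sigma)b^{\rm c}$ is orthogonal to $H_1$ but not to $b$. So Assumption 1(I) holds. By Theorem 3.7(b) and Remark 3.3, statement 2 fails. ∎

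### 3.3 A penalized tPOD-Galerkin method

Fix $\nu>0$, and replace $\|h(v)\|^2$ by $\|h(v)\|^2+\nu^2$ in (4). This adds $\nu^2(\dot z-1)^2$ to the squared residual that the Dirac–Frenkel principle minimizes. It is a variant of the regularization analyzed in [6], and a related numerical device appears in [3, Remark 3.3]. Define

$$\delta_T=\max_{0\le t\le T}\|Q_V\mathcal T(-t)\mathcal B\|.$$

Unlike $\delta_{\mathcal B}$, this quantity tends to zero along every basis.

**Theorem 3.9.** *For every mode space $V$, the penalized model has a unique solution on $[0,T]$ for every control, and it has an optimal control $u_V$ for every $\mu>0$. There is a constant $C$, depending on $\nu$ and the problem data but not on $V$, such that*

$$\|u_V-\bar u\|\le C\big(\delta_0+\delta_T^{1/2}\big).$$

*Proof.* Equation (6) now holds with $\Pi=P_V(s)+k\otimes k/(\|k\|^2+\nu^2)$. Since $k\perp\mathcal T(s)V$, the defect $d=(I_H-\Pi)g$ and the velocity $\dot s$ satisfy

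$$\max\big(\|d(t)\|,\,2\nu|\dot s(t)|\big)\le\|Q_V(s)g(t)\|\le\big(\delta_T+\|\mathcal A\mathcal B\|\,|s(t)|\big)|u(t)|.$$

The equation has no singularity, and this estimate gives global existence. Grönwall's inequality yields

$$\|d(t)\|\le\delta_T\exp\Big(\frac{\sqrt T\|\mathcal A\mathcal B\|\|u\|}{2\nu}\Big)|u(t)|.$$

Comparison with $u=0$ bounds minimizing sequences of controls independently of $V$. Minimizers therefore exist as in Theorem 3.1.

Identity (8) remains valid. Applying it to $u_V$ and to $\bar u$ gives

$$\frac\mu2\|u_V-\bar u\|^2\le\frac T2(\delta_0+C\delta_T)^2+C\delta_T.$$

The claim follows, since $\delta_T\le\|\mathcal B\|$. ∎

## 4 Examples

### 4.1 Linear advection

On a periodic interval we have $H_{\rm p}=H$. Corollary 3.2 therefore applies to arbitrary shape functions and to every admissible basis. With the trigonometric shape functions and the Gaussian initial value of [2], the optimal state has no zero for any $\mu>0$.

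On the real line we have $H_{\rm p}=\{0\}$. Let $y_0$ be a symmetric hat function with support of length $2$. Let $b$ be one with support of length $1$, placed strictly upstream. Then Assumption 1(II) holds with $\zeta=2\pi i$, and the method diverges for a generic basis. On a sufficiently long periodic interval, the same data give the same full-order dynamics, and yet the method converges for every admissible basis.

The mode spaces that cause divergence can also arise from snapshots.

**Proposition 4.1.** *Let $\mathcal A=-\partial_x$ on $L^2(\mathbb R)$, let $m=1$ and $b(x)=e^{-x^2}$, and let $y_0\neq0$ be band-limited. For every $\mu>0$ there is a nonempty open set of targets for which (15) holds along a sequence of regular spaces*

$$\tilde V_\ell=\operatorname{span}\{\mathcal T(-t_j)y^\ell(t_j):\ t_j=jT/\ell,\ 1\le j\le\ell\}.$$

*Here $\ell$ runs through an infinite set, each $y^\ell$ solves (1) for some reference control, and $P_{\tilde V_\ell}\to I_H$ strongly.*

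*Proof.* Assumption 1(I) holds, because $b$ is not band-limited.

The increments $\int_{t_{j-1}}^{t_j}\mathcal T(-t)b\,u(t)\,dt$ are dense in $D$. Indeed, if $w$ is orthogonal to them in $H^2(\mathbb R)$, then the analytic function $t\mapsto\langle\mathcal T(-t)b,w\rangle_{H^2}$ vanishes identically. The Fourier transform of $b$ has no zeros, so $w=0$.

Take $\phi\in\mathcal G$, and let $\ell$ be an index from the subsequence in the proof of Theorem 3.7(b). Choose the reference control interval by interval, so that $\mathcal T(-t_j)y^\ell(t_j)$ is close to $\phi_j$ in $D$. Regularity and (13) persist, and we can ensure that $\|P_{\tilde V_\ell}-P_{V_\ell}\|\le1/\ell$. The proof of (15) used only regularity, (13) and $\delta_0\to0$. ∎

### 4.2 A shear flow on the torus

A bounded domain does not prevent divergence. On $L^2(\mathbb T^2)$, consider the Koopman group

$$(\mathcal T(s)w)(x)=w(x_1-s\sin2\pi x_2,\ x_2),$$

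which belongs to the class in [2, Remark 3.6]. With $w_j=\sqrt2\cos2\pi jx_1$, take $m=1$ and

$$y_0=w_1,\qquad b=w_2,\qquad y_{\rm d}(t)=\mathcal T(t)(w_1+w_3).$$

The actuator cannot reduce the tracking error at all. Nevertheless, the reduced models can predict almost perfect tracking.

**Proposition 4.2.** *For every $\mu>0$ we have $\bar u=0$ and $\bar J=T/2$. For a dense $G_\delta$ set of admissible bases,*

$$\lim_{\mu\to0}\ \liminf_{\ell\to\infty}J_{V_\ell}=0.$$

*Proof.* The functions with wave number $\pm j$ in $x_1$ form mutually orthogonal invariant subspaces. The control acts only on $j=2$, which gives the first claim.

On the $j$-th subspace, $|\mathcal A|$ is multiplication by $2\pi j|\sin2\pi x_2|$. So $H_{\rm p}$ is the subspace with $j=0$, and Assumption 1(I) holds with $f=f_2=w_2$.

For each integer $n\ge2$, the unit vector $\chi=n^{-1}w_2+(1-n^{-2})^{1/2}w_3$ satisfies (10) and lies outside $\operatorname{span}\{w_1,w_2\}$. It can therefore be used in Lemma 3.4, and it gives $p_0=\chi/n$. Intersect the resulting sets $\mathcal G$ over all $n$.

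Apply (13) with $\kappa=n^{-2}$, a rational $\tau\le\min(\tau_0(\kappa),n^{-4})$, and $a=n/\tau$. This gives $\|X(\tau)-w_1-w_3\|\le3/n$ for infinitely many $\ell$. Switching the control off after time $\tau$ yields

$$\liminf_{\ell\to\infty}J_{V_\ell}\le\frac{9T}{2n^2}+\frac{(n+2)^2}{2n^4}+\frac{\mu n^2}{2\tau}.$$

Let $\mu\to0$, and then let $n\to\infty$. ∎

## 5 Conclusion and outlook

For unitary groups and problems with nonvanishing optimal state, admissibility of the basis guarantees convergence of tPOD-G optimal controls exactly when the control shape functions have pure point spectrum. Periodic advection lies on the favorable side of this dichotomy, so tests on that problem cannot reveal the failure. A scalar penalty on $\dot z-1$ removes it.

The divergence results concern generic bases and specially chosen reference controls. We do not claim that the adaptive basis updates in [2] produce such spaces. We also do not have an exact criterion for a single fixed initial value. For example, Assumption 1 does not cover a Gaussian initial value on the line. Non-unitary groups remain open as well.
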